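\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\def\XX{\mathbb{X}}\def\YY{\mathbb{Y}}\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\F{\mathbb{F}}
\def\A{\mathcal{A}}\def\Q{\mathcal{Q}}\def\g{\mathfrak{g}}\def\p{\mathfrak{p}}
\def\la{\langle}\def\ra{\rangle}\def\ve{\varepsilon}\def\kk{\kappa}
\def\ox{\bar x}\def\oy{\bar y}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\gph}{gph}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{\bf Lipschitz stability is automatic only for matrix-like nuclear norms}
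\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} Nghia showed that the solution mapping of nuclear norm regularized least squares is Lipschitz continuous wherever it is locally single-valued. We determine which other rank-promoting norms have this property, among all real and complex atomic norms generated by a highest weight orbit. This class contains the nuclear norms of general, symmetric and alternating tensors. The property holds exactly when the atoms have normal curvature at most one, and this leaves four classical families and two exceptional cases. For every other norm in the class, including every tensor format of order at least three, it fails with two measurements. We also prove the sharp quadratic growth inequality for the nuclear norm conjectured by Nghia.}

\section{Introduction}

A structured signal in a Euclidean space $\XX$ is commonly estimated from linear measurements $b\in\YY$ through the solution mapping
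\begin{equation}\label{S}
S(b,\mu):={\rm argmin}\Big\{\frac1{2\mu}\|\Phi x-b\|^2+g(x)\,\Big|\;x\in\XX\Big\},\qquad\mu>0,
\end{equation}
where $\Phi:\XX\to\YY$ is linear and the norm $g$ encodes the structure. Let us say that $g$ has {\em automatic Lipschitz stability} if, for every $\Phi$ and every $(\bar b,\bar\mu)$, single-valuedness of $S$ around $(\bar b,\bar\mu)$ implies Lipschitz continuity of $S$ around that point.

Nghia \cite[Theorems~3.13 and 4.7]{N24} discovered that the $\ell_1/\ell_2$ norm and the matrix nuclear norm have this property. For them, both kinds of behavior are equivalent to the {\em Strong Sufficient Condition}
\begin{equation}\label{SSC}
\Ker\Phi\cap\spn\partial g^*(\oy)=\{0\},\qquad\oy:=\bar\mu^{-1}\Phi^*(\bar b-\Phi\ox),\quad\ox\in S(\bar b,\bar\mu).
\end{equation}
Cui, Hoheisel, Nghia and Sun \cite{CHNS} extended the equivalence to all regularizers with a $\mathcal C^2$-cone reducible conjugate, and \cite{SHN} develops it further. For the related regularized linear inverse problem, \cite{NPVV} gives an example in which local single-valuedness does not imply isolated calmness. To our knowledge, however, no result says how far the phenomenon extends.

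The matrix nuclear norm is one member of a large family. It is the atomic norm \cite{CRPW} of the rank-one matrices, and there are equally natural notions of rank one for tensors \cite{FL}, symmetric tensors, $k$-vectors and spinors. In each case the rank-one objects form the orbit of a highest weight vector. The geometry of these norms is known to be intricate; see, e.g., \cite{GJL}. We ask: {\em which of them have automatic Lipschitz stability?}

{\bf Our contributions.} Theorem~\ref{Main} answers the question over both $\R$ and $\C$. The answer depends on one number, the largest normal curvature $\kk$ of the manifold of atoms in the unit sphere: the property holds if and only if $\kk\le1$. Equivalently, the rank-one objects are the graph of a quadratic map, as in the formula $x_{22}=x_{21}x_{11}^{-1}x_{12}$ for rank-one matrices. By a theorem of Ros \cite{Ros}, the only such objects, after complexification, are rectangular, symmetric and skew-symmetric matrices of minimal rank, isotropic vectors, and two exceptional cones in dimensions $16$ and $27$.

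The main work is the negative half. When $\kk>1$, we construct two measurements for which $S$ is locally single-valued and \eqref{SSC} holds, but $S$ is not H\"older continuous with any exponent above $\frac12$. A degenerate supporting hyperplane is not enough for this, because a symmetry could turn the instability into nonuniqueness. We exclude that possibility with Kostant's quadratic equations. It follows that the quadratic growth condition, a hypothesis in \cite{N24}, is necessary in this class.

For the positive half, we prove a global quadratic growth inequality with the best constant. For real matrices it is the inequality conjectured in \cite[Remark~4.3]{N24}.

\section{Preliminaries}

Throughout, $\XX$ is a finite-dimensional space over $\F\in\{\R,\C\}$ with an inner product $(\cdot,\cdot)$ that is linear in the first argument. We regard $\XX$ as a Euclidean space with $\la\cdot,\cdot\ra:={\rm Re}(\cdot,\cdot)$ and norm $\|\cdot\|$. The operator $\Phi$, orthogonal complements, orthogonal projections $P_L$ and the span in \eqref{SSC} refer to this real structure.

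Let $g$ be a norm with dual norm $h$. For $h(y)\le1$ we have $\partial g^*(y)=\{x\,|\;g(x)=\la y,x\ra\}$. A point $x$ lies in $S(b,\mu)$ if and only if $x\in\partial g^*(\Phi^*q)$ with $q=(b-\Phi x)/\mu$. By duality, $q$ is the projection of $b/\mu$ onto $\{q\,|\;h(\Phi^*q)\le1\}$. Hence $q$ and $\Phi x$ are the same for all solutions and are continuous in $(b,\mu)$. The {\em quadratic growth condition} at $(\ox,\oy)\in\gph\partial g$ asks that $g(x)-\la\oy,x\ra\ge c\dist(x;\partial g^*(\oy))^2$ for some $c>0$ and all $x$ near $\ox$.

\begin{Lemma}[Known stability criteria]\label{Known} Let $\ox,\oy$ be as in \eqref{SSC}.
\begin{itemize}
\item[{\bf(i)}] If $S$ is single-valued around $(\bar b,\bar\mu)$, then \eqref{SSC} holds.
\item[{\bf(ii)}] $S$ is single-valued and Lipschitz continuous around $(\bar b,\bar\mu)$ if, for some $c>0$,
\begin{equation}\label{UQG}
\tfrac1{2\bar\mu}\|\Phi(x'-x)\|^2+g(x')-\la y,x'\ra\ge c\|x'-x\|^2
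\end{equation}
for all $(x,y)\in\gph\partial g$ near $(\ox,\oy)$ and all $x'$ near $\ox$.
\end{itemize}
\end{Lemma}
\begin{proof} For (i), argue as in \cite{N24,CHNS}. Take $x\in{\rm ri}\,\partial g^*(\oy)$ near $\ox$. Then $x+d\in S(\bar b+\Phi(x-\ox),\bar\mu)$ for every small $d$ in the intersection \eqref{SSC}. For (ii), inequality \eqref{UQG} is the uniform quadratic growth condition, which characterizes tilt stability \cite[Theorem~2.3]{N24}. Tilt stability gives the conclusion by Robinson's implicit function theorem \cite[Section~3]{N24}.
\end{proof}

\begin{Definition}[Highest weight norms] Let $G_0\subset GL(\XX)$ be a connected semisimple group over $\F$ that is closed under adjoints and acts irreducibly. Let $a$ be a unit highest weight vector. If $\F=\R$, assume that the highest restricted weight space is a line, as it is for split groups. Put
\[
G:=(\F\setminus\{0\})G_0,\qquad\mathcal C:=Ga,\qquad\A:=\{u\in\mathcal C\,|\;\|u\|=1\}.
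\]
The elements of $\A$ are the {\em atoms}, and the gauge $g$ of ${\rm conv}\,\A$ is a {\em highest weight norm}. Its dual is $h(y)=\max_{u\in\A}\la y,u\ra$. An atom attaining this maximum is a {\em maximizer} of $y$.
\end{Definition}

From now on $g$ is a highest weight norm. If $h(y)=1$, then $\partial g^*(y)$ is the convex cone generated by the maximizers of $y$. Let $\g$ be the Lie algebra of $G$, so that $\g u$ is the tangent space to $\mathcal C$ at $u$. Put $N_u:=(\g u)^\perp$ and write
\[
\XX=\F a\oplus T\oplus N\qquad\mbox{with}\qquad\F a\oplus T=\g a,\quad N=N_a,
\]
the sum being orthogonal. We use four standard consequences of the root space, Iwasawa and Bruhat decompositions \cite{K}.

\begin{itemize}
\item[{\bf(H1)}] $\A$ is a compact, real-analytic, semialgebraic manifold, and the isometries in $G$ act transitively on it. Its normal space at $u$ is $\R u\oplus N_u$.
\item[{\bf(H2)}] $\g=\p+\p^*$, where $\p:=\{\eta\in\g\,|\;\eta a\in\F a\}$. Moreover, $\F a$ is the top eigenspace of some self-adjoint element of $\g$.
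\item[{\bf(H3)}] Let $(\eta_j)$ be an orthonormal basis of $\g$ for the trace inner product. The operator $\Omega:=\sum_j\eta_j\otimes\eta_j^*$ acts by a scalar $\Lambda$ on the $\F$-span $\Q$ of $\{x\otimes x\,|\;x\in\mathcal C\}$.
\item[{\bf(H4)}] The points $x\in\mathcal C$ with $(x,a)=1$ are exactly
\[
x(\xi)=a+\xi+\phi(\xi),\quad\xi\in T,\qquad\phi(\xi)=\tfrac12B(\xi,\xi)+\phi_3(\xi)+\cdots,
\]
where $\phi:T\to N$ is a polynomial map over $\F$, $B$ is symmetric bilinear and $\phi_3$ is cubic. The multiples of these points are dense in $\mathcal C$.
\end{itemize}

Property (H3) gives Kostant's equations \cite{Li}. It holds because $\Omega$ commutes with $G$ and has $a\otimes a$ as an eigenvector. In (H4), the points are $\exp(E)a$ with $E$ in the nilradical opposite to $\p$. The map $E\mapsto P_T\exp(E)a$ is triangular for the weight grading, so its inverse is polynomial.

Write $x\cdot y:=x\otimes y+y\otimes x$. The terms of degrees one, two and three in $x(\xi)\otimes x(\xi)$ show that $\Q$ contains
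\begin{equation}\label{Qrel}
a\cdot\xi,\qquad\xi\cdot\xi'+a\cdot B(\xi,\xi'),\qquad\xi\cdot B(\xi,\xi)+2a\cdot\phi_3(\xi)\qquad(\xi,\xi'\in T).
\end{equation}
The map $B$ is the second fundamental form of $\mathcal C$ at $a$. The {\em curvature of the atoms} is
\[
\kk:=\max\{\|B(\xi,\xi)\|\;|\;\xi\in T,\ \|\xi\|\le1\}.
\]
For $\F=\C$, the holomorphic sectional curvatures of $\mathcal C/\C^*\subset\mathbb P(\XX)$ are the numbers $4-2\|B(\xi,\xi)\|^2$ with $\|\xi\|=1$. Ros \cite{Ros} proved that the compact K\"ahler submanifolds with holomorphic sectional curvature at least half the ambient one are those listed by Nakagawa and Takagi \cite{NT}. In our notation this reads as follows.

\begin{Theorem}[Ros]\label{Ros} Let $\F=\C$. Then $\kk\le1$ if and only if $\mathcal C$ is unitarily equivalent to one of the following cones:
\begin{itemize}
\item[{\bf(a)}] rank-one $n_1\times n_2$ matrices, where $n_1=1$ is allowed;
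\item[{\bf(b)}] rank-one symmetric matrices;
\item[{\bf(c)}] rank-two skew-symmetric matrices;
\item[{\bf(d)}] nonzero vectors $z\in\C^n$ with $\sum_iz_i^2=0$;
\item[{\bf(e)}] pure spinors in the $16$-dimensional representation of ${\rm Spin}(10,\C)$;
\item[{\bf(f)}] rank-one elements of the $27$-dimensional exceptional Jordan algebra.
\end{itemize}
\end{Theorem}

\section{Failure of automatic Lipschitz stability for highly curved atoms}

We first show that the curvature at one point controls the atoms globally. The proof follows the known alternative for the reach of a manifold, which is attained either by curvature or by a bottleneck \cite{A19}. For Segre--Veronese manifolds the reach is studied in \cite{BE}.

\begin{Lemma}[Reach of the atoms]\label{Reach} For distinct atoms $u,u'$ we have
\begin{equation}\label{Re}
\|P_{N_u}u'\|\le\max\{\kk,1\}\,(1-\la u,u'\ra),
\end{equation}
and the inequality is strict if $\kk>1$.
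\end{Lemma}
\begin{proof} Let $\theta$ be the supremum of $\|P_{N_u}u'\|/(1-\la u,u'\ra)$. By (H1) we may fix $u$, and by (H4) the upper limit of the ratio as $u'\to u$ is $\kk$. It therefore suffices to show that the supremum is not attained when $\theta>1$.

Let $\theta>1$, put $\rho:=\arctan(1/\theta)<\pi/4$, and let $d$ be the spherical distance. The definition of $\theta$ means that an open cap of radius $\rho$ contains no atom if its center is reached from $\A$ by a normal geodesic of length $\rho$. If the supremum is attained, such a cap, with center $o$, has two atoms $u\ne u'$ on its boundary.

{\bf Case I.} The atoms are diametrically opposite on the cap. Then $u+u'$ is normal to $\A$ at both atoms. With $\lambda:=\cos2\rho\in(0,1)$, this gives $u'-\lambda u\in N_u$ and $u-\lambda u'\in N_{u'}$. For self-adjoint $\eta\in\g$ we obtain
\[
\lambda(\eta u,u)=(\eta u,u')=(u,\eta u')=\lambda(\eta u',u').
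\]
By (H1) and (H2), $u'\in\F u$. Hence $u'=\lambda u$, which is impossible.

{\bf Case II.} Otherwise $m:=(u+u')/\|u+u'\|$ lies in the open cap and differs from $o$. Let $c$ be an atom nearest to $m$, so that $0<d(c,m)\le d(u,m)<\rho$. Extend the normal geodesic from $c$ through $m$ to total length $\rho$, and call its endpoint $o'$. The open cap about $o'$ contains no atom. Thus $\la o',u+u'\ra\le2\cos\rho=\la o,u+u'\ra$, that is, $d(m,o)\le d(m,o')$. Consequently
\[
\rho\le d(c,o)\le d(c,m)+d(m,o)\le d(c,m)+d(m,o')=\rho .
\]
Equality shows that $c$ is the midpoint of the shorter arc from $u$ to $u'$ on the circle in which $\spn\{o,u,u'\}$ meets the boundary of the cap. Repeating the argument gives infinitely many atoms on this circle. Since $\A$ is compact and analytic, it contains the whole circle, and we are back in Case~I.
\end{proof}

Suppose that $\kk>0$. Fix a unit vector $n\in N$ such that $\kk n=B(w,w)$ for some unit $w\in T$. Define a real symmetric operator $A$ on $T$ by $\la A\xi,\xi'\ra=\kk^{-1}\la B(\xi,\xi'),n\ra$, and put
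\[
W:=\Ker(I-A)\ne\{0\},\qquad\oy:=a+n/\kk .
\]
Here $W\ne\{0\}$ because the largest eigenvalue of $A$ is $1$. For $w,w'\in W$ and $\xi\in T$,
\begin{equation}\label{W}
B(w,w')=\kk\la w,w'\ra n,\qquad(B(w,\xi),n)=\kk(\xi,w).
\end{equation}
The first identity follows from $\la B(w,w),n\ra=\kk\|w\|^2\ge\|B(w,w)\|$ by polarization. The second follows from $Aw=w$ and $\F$-linearity in $\xi$.

The next lemma is the algebraic core of the paper.

\begin{Lemma}[Directions of maximal curvature]\label{Alg} Let $\kk>0$ and let $w\in W$ be a unit vector.
\begin{itemize}
\item[{\bf(i)}] $(\phi_3'(w)\xi,n)=0$ for all $\xi\in T$.
\item[{\bf(ii)}] If $n\cdot w\in\Q$, then $\kk=1$.
\end{itemize}
\end{Lemma}
\begin{proof} A vector $\alpha a+v_T+v_N$ is tangent to $\mathcal C$ at $x(\xi)$ exactly when
\[
v_N=\alpha\phi(\xi)+\phi'(\xi)(v_T-\alpha\xi).
\]
Apply this to $\eta\,x(\sigma w)$ with $\eta\in\g$, pair with $n$, and compare the coefficients of $\sigma$ and $\sigma^2$. Using \eqref{W}, we get
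\begin{align}
(\eta w,n)&=\kk(\eta a,w),\label{m1}\\
(\eta a,a)+(\eta n,n)-2(\eta w,w)&=2\kk^{-1}(\phi_3'(w)P_T\eta a,n).\label{m2}
\end{align}
The right side of \eqref{m2} vanishes for $\eta\in\p$. The left side is conjugated when $\eta$ is replaced by $\eta^*$. By (H2), both sides vanish on all of $\g$. This proves (i).

For (ii), let $m(x,y)$ be the vector with coordinates $(\eta_jx,y)$, and put $m_x:=m(x,x)$ and $\beta:=\|m(a,w)\|^2>0$. We have
\[
(\Omega(x\otimes y),z\otimes u)=(m(x,z),m(u,y)),\qquad\|m(x,y)\|=\|m(y,x)\|.
\]
By \eqref{m1}, its conjugate for $\eta^*$, and \eqref{m2},
\[
m(w,n)=\kk\,m(a,w),\qquad m(n,w)=\kk\,m(w,a),\qquad m_a+m_n=2m_w .
\]
By \eqref{Qrel} and the hypothesis, $\Q$ contains $a\cdot w$, $n\cdot w$ and $w\otimes w+\frac\kk2\,a\cdot n$. Apply (H3) to these three tensors, and pair the results with $a\otimes w$, $n\otimes w$ and $w\otimes w$, respectively. This gives
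\[
(m_a,m_w)+\beta=\Lambda,\qquad(m_n,m_w)+\kk^2\beta=\Lambda,\qquad\|m_w\|^2+\kk^2\beta=\Lambda .
\]
Adding the first two equations and subtracting twice the third yields $(1-\kk^2)\beta=0$.
\end{proof}

For the rest of this section let $\kk>1$. If $u$ is a maximizer of $y\ne0$, then $y=h(y)(u+z)$ with $z\in N_u$. Lemma~\ref{Reach} therefore shows that
\begin{equation}\label{Uni}
y\ \mbox{has a unique maximizer whenever}\ \|y\|^2\le(1+\kk^{-2})h(y)^2 .
\end{equation}
It also shows that $h(\oy)=1$ and that $a$ is the only maximizer of $\oy$. This maximum is degenerate. Indeed, for a unit $w\in W$, Lemma~\ref{Alg}(i) gives $(\phi_3(w),n)=0$. Hence the atoms $u_\sigma:=x(\sigma w)/\|x(\sigma w)\|$ satisfy
\begin{equation}\label{Deg}
u_\sigma=a+\sigma w+O(\sigma^2),\qquad\la\oy,u_\sigma\ra=1+O(\sigma^4).
\end{equation}
We now move $\oy$ slightly beyond the reach, in directions orthogonal to $W$.

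\begin{Lemma}[Maximizers beyond the reach]\label{Max} There is $C>0$ such that the following holds for all sufficiently small $\ve,t>0$. Let $v\in W^\perp$ with $\|v\|\le\ve$, and let $y=\oy+t(v-a)$. Every maximizer $u$ of $y$ can be written with $s=P_Wu$ and $\alpha\in\F$ as
\begin{equation}\label{Exp}
u=\alpha a+s+\tfrac\kk2\|s\|^2n+r,\qquad t+|\alpha-1|\le C\|s\|^2,\qquad\|r\|\le C(\|s\|+\ve)\|s\|^2 .
\end{equation}
Moreover, two distinct maximizers of $y$ never differ by an element of $W$.
\end{Lemma}
\begin{proof} All constants below are independent of $\ve,t,v,u$. Since $a$ is the only maximizer of $\oy$, we have $u\to a$ uniformly as $t\to0$. Write $u=\alpha x$ with $x=x(\xi)$, and put $\delta:=\|\xi\|$.

As $y-h(y)u\in N_u$, every tangent vector $\zeta$ to $\mathcal C$ at $x$ satisfies $(\zeta,y)=h(y)\bar\alpha(\zeta,x)$. Taking $\zeta=x$ gives
\[
h(y)\bar\alpha=(x,y)/\|x\|^2=1-t+O(\delta^2+\ve t).
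\]
Since $|\alpha|=1/\|x\|$, it follows that $\alpha=1+O(\delta^2+\ve t)$. Taking $\zeta=\xi'+\phi'(\xi)\xi'$ with $\|\xi'\|=1$ and passing to real parts gives
\[
\la(I-A)\xi,\xi'\ra=\kk^{-1}\la\phi_3'(\xi)\xi',n\ra+O(\delta^3+t\delta+\ve t).
\]
By Lemma~\ref{Alg}(i), the first term on the right is $O(\delta\|\xi-P_W\xi\|)$. Since $I-A$ is positive definite on $T\cap W^\perp$, we obtain $\|\xi-P_W\xi\|=O(\delta^3+t\delta+\ve t)$. Together with \eqref{W}, this yields
\begin{equation}\label{Exp0}
u=\alpha a+s+\tfrac\kk2\|s\|^2n+r,\qquad\|r\|+\|\xi-s\|=O(\delta^3+t\delta+\ve t).
\end{equation}

Next we bound $\delta$ from below. By \eqref{Deg} and $v\perp W$, we have $\la y,u_\sigma-a\ra\ge t\sigma^2/4-C_1\sigma^4$ for small $\ve$ and $\sigma$. The choice $\sigma^2=t/(8C_1)$ gives $\la y,u-a\ra\ge c\,t^2$ with $c>0$. On the other hand, $\la\oy,u-a\ra\le0$, so \eqref{Exp0} gives
\[
\la y,u-a\ra\le\tfrac t2\|u-a\|^2+\ve t\|P_{W^\perp}(u-a)\|\le C_2\,t(\delta^2+\ve t).
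\]
For small $\ve$ we conclude that $t=O(\delta^2)$. Now \eqref{Exp} follows from \eqref{Exp0}.

Finally, suppose that $u,u'$ are maximizers with $0\ne w:=u-u'\in W$. Then $\Q$ contains $(u+u')\cdot w=2(u\otimes u-u'\otimes u')$. We have $\la s+s',w\ra=\la u+u',u-u'\ra=0$, so $B(s+s',w)=0$ by \eqref{W}. Thus \eqref{Qrel} puts both $a\cdot w$ and $(s+s')\cdot w$ in $\Q$. By \eqref{Exp},
\[
\Big(n+\frac{2(r+r')}{\kk(\|s\|^2+\|s'\|^2)}\Big)\cdot\frac w{\|w\|}\in\Q ,
\]
and the vector added to $n$ tends to zero as $\ve,t\to0$. By Lemma~\ref{Alg}(ii) and compactness, the tensors $n\cdot w/\|w\|$ with $w\in W\setminus\{0\}$ stay at a positive distance from $\Q$. This is a contradiction for small $\ve$ and $t$.
\end{proof}

\begin{Theorem}[Single-valuedness without Lipschitz continuity]\label{Fail} Suppose that $\kk>1$. Then $g$ fails the quadratic growth condition at $(a,\oy)$. Moreover, there are $\Phi:\XX\to\R^2$ and $\bar b\in\R^2$ such that:
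\begin{itemize}
\item[{\bf(i)}] $S$ is single-valued around $(\bar b,1)$, $S(\bar b,1)=a$, and \eqref{SSC} holds;
\item[{\bf(ii)}] there are $c>0$ and $b_t\to\bar b$ with $b_t\ne\bar b$ and $\|S(b_t,1)-a\|\ge c\|b_t-\bar b\|^{1/2}$.
\end{itemize}
\end{Theorem}
\begin{proof} The first claim follows from \eqref{Deg}, because $\partial g^*(\oy)=\R_+a$.

The points at which the convex function $h|_{W^\perp}$ is not differentiable form a semialgebraic null set. Almost every line in $W^\perp$ through $\oy$ meets this set in a null set, hence in finitely many points. Fix a small $\ve>0$. We can then choose $v\in W^\perp$ with $\|v\|\le\ve$ such that $h|_{W^\perp}$ is differentiable at
\[
y_t:=\oy+t(v-a)
\]
for all small $t>0$. At these points all maximizers have the same projection onto $W^\perp$. By Lemma~\ref{Max}, the maximizer is unique. For small $t\le0$ we have
\[
h(y_t)\ge1+|t|(1-\ve),\qquad\|y_t\|^2=1+\kk^{-2}+2|t|(1+O(\ve))+O(t^2),
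\]
so uniqueness follows from \eqref{Uni}. Thus $y_t$ has a unique maximizer $u_t$ for all small $|t|$.

Define
\[
\Phi x:=\big(\la\oy,x\ra,\la v-a,x\ra\big),\qquad\bar b:=\Phi a+(1,0).
\]
Then $a\in S(\bar b,1)$ with dual vector $q=(1,0)$. For $(b,\mu)$ near $(\bar b,1)$, the dual vector is near $(1,0)$, so $\Phi^*q$ is a positive multiple of some $y_t$ with $|t|$ small. All solutions therefore lie on the ray $\R_+u_t$. They have the same image under $\Phi$, and $\Phi u_t\ne0$. Hence the solution is unique. Condition \eqref{SSC} holds because $\Phi a\ne0$. This proves (i).

For $t>0$ put $b_t:=\Phi u_t+(1,t)/h(y_t)$, so that $S(b_t,1)=u_t$. Since $W\subset\Ker\Phi$, \eqref{Exp} gives $\|b_t-\bar b\|=O(\|P_Wu_t\|^2)$. On the other hand, $\|u_t-a\|\ge\|P_Wu_t\|>0$ and $u_t\to a$. This proves (ii).
\end{proof}

The failure is not confined to two measurements or to a small set of well-posed data. In the smallest case it can be checked by hand.

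\begin{Example}[Tensor completion with one missing entry] Let $\XX$ be the space of real symmetric $2\times2\times2$ tensors, with atoms $a(\theta)=(\cos\theta,\sin\theta)^{\otimes3}$. Let $\Phi X=(X_{111},X_{122},X_{222})$. Its kernel is spanned by $w=a'(0)$, the standard tensor of rank three and border rank two \cite{dSL}. Identify $y\in\XX$ with the cubic form $y(\theta)=\la y,a(\theta)\ra$.

We claim that $S$ is single-valued for {\em all} $(b,\mu)$. Otherwise $w$ lies in the span of the maximizers of some $y\ne0$ with $y'(0)=\la y,w\ra=0$. The nonzero cubic form $y'$ vanishes at these maximizers, so it annihilates $w$, which means $y''(0)=0$. Hence $y'$ has at most two zeros modulo $\pi$. Then $w$ has rank at most two, a contradiction.

For small $t\ge0$, the form $y_t=(1-t)\cos^3\theta+\frac32\cos\theta\sin^2\theta$ is maximized at $\theta_t=\arctan\sqrt{2t}$. Thus $S(b_t,1)=a(\theta_t)$ for
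\[
b_t=\Phi a(\theta_t)+(1-t,\tfrac32,0)/y_t(\theta_t).
\]
The data move by $O(t)$, while the missing entry $X_{112}$ moves by $(1+o(1))\sqrt{2t}$. \hfill$\triangle$
\end{Example}

\section{Geometric characterizations of automatic Lipschitz stability}

We turn to the case $\kk\le1$. For atoms, the relation $u'\in N_u$ is symmetric, since $\g=\g^*$. A {\em frame} is a family of atoms that are pairwise in this relation; it is orthonormal. The decomposition below is known as the spectral theorem for Jordan triple systems \cite{Lo}, and its greedy construction is as in \cite{EF}. We derive it directly from the curvature bound.

\begin{Lemma}[Singular value decomposition]\label{SVD} Suppose that $\kk\le1$. Then $\phi$ has degree at most two. Every $y\in\XX$ has a decomposition $y=\sum_i\sigma_ia_i$ with a frame $(a_i)$ and $\sigma_i>0$. If $y$ lies in $N_u$ for some atoms $u$, the constructed frame lies in all of these spaces. For any frame and any real $t_i$,
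\begin{equation}\label{Norms}
h\Big(\sum_it_ia_i\Big)=\max_i|t_i|,\qquad g\Big(\sum_it_ia_i\Big)=\sum_i|t_i| .
\end{equation}
\end{Lemma}
\begin{proof} Multiplying an atom $u$ by a scalar of modulus one, we obtain from Lemma~\ref{Reach} that
\begin{equation}\label{Two}
|(u,a)|+\|P_Nu\|\le1 .
\end{equation}
For $u=x(\xi)/\|x(\xi)\|$, this says $\|\phi(\xi)\|\le\frac12\|\xi\|^2$ for all $\xi\in T$. So the polynomial $\phi$ equals its quadratic part. It follows that $\phi(\xi)=\lim_{\sigma\to\infty}\sigma^{-2}x(\sigma\xi)\in\mathcal C\cup\{0\}$. By density, $P_Nu\in\mathcal C\cup\{0\}$ for every atom $u$.

For $z\in N$ we therefore have $\la z,u\ra\le h(z)\|P_Nu\|$. In particular, every maximizer of a nonzero $z\in N$ lies in $N$. Combining this with \eqref{Two} gives
\[
h(ta+z)=\max\{|t|,h(z)\}\qquad(t\in\R,\ z\in N).
\]
By (H1), the same statements hold at every atom. The first formula in \eqref{Norms} follows by induction, and the second by pairing with $\sum_i{\rm sign}(t_i)a_i$.

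To decompose $y\ne0$, choose a maximizer $a_1$, and repeat with $y-h(y)a_1\in N_{a_1}$. Each new atom lies in every space $N_u$ that contains the current remainder. The atoms therefore form a frame, and the process terminates.
\end{proof}

For the sum $e$ of a frame, put $F(e):=\partial g^*(e)$. We need the following property of this cone:
\begin{equation}\label{Ball}
e+v\in F(e)\qquad\mbox{whenever}\qquad v\in\spn F(e),\ \|v\|\le1 .
\end{equation}
To prove it, let $x=\sum_is_ic_i\in F(e)$ be decomposed as in Lemma~\ref{SVD}. Each $c_i$ is a maximizer of $e$, so $e-\sum_ic_i$ lies in every $N_{c_i}$. Hence $(c_i)$ extends to a frame decomposing $e$. The coefficients $\sigma_i$ of this decomposition lie in $(0,1]$ and satisfy $\sum\sigma_i=g(e)=\|e\|^2=\sum\sigma_i^2$. They are therefore all equal to $1$.

So every $x\in F(e)$ is a nonnegative combination of a frame with sum $e$, and $te-x\in F(e)$ for large $t$. If $v\in\spn F(e)=F(e)-F(e)$, then $v+te\in F(e)$ for large $t$. Thus $v$ is a real combination of a frame with sum $e$. Its coefficients have modulus at most $\|v\|$, which gives \eqref{Ball}.

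\begin{Proposition}[Sharp global quadratic growth]\label{Growth} Suppose that $\kk\le1$. Let $y=\sum_{i=1}^r\sigma_ia_i$ with a frame $(a_i)$ and
\[
1=:\sigma_0\ge\sigma_1\ge\dots\ge\sigma_r\ge\sigma_{r+1}:=0 .
\]
For $0\le p\le r$ and $e=a_1+\dots+a_p$, we have
\begin{equation}\label{Gr}
(\sigma_p-\sigma_{p+1})\dist(x;F(e))^2\le2g(x)\big(g(x)-\la y,x\ra\big)\qquad\mbox{for all }x\in\XX .
\end{equation}
If $\sigma_p=1>\sigma_{p+1}$, then $F(e)=\partial g^*(y)$.
\end{Proposition}
\begin{proof} Let $\Pi$ be the projection onto the convex cone $F(e)$. We claim that $\|\Pi u\|\ge\la e,u\ra$ for all atoms $u$.

Otherwise $\la e,u\ra-\|\Pi u\|$ has a positive maximum $\theta$ on $\A$, attained at some $u$. Since $e\in F(e)$, we have $\Pi u\ne0$. The function is therefore differentiable at $u$, with gradient $x=e-\Pi u/\|\Pi u\|$, and $x\in F(e)$ by \eqref{Ball}. Stationarity gives $x=\theta u+z$ with $z\in N_u$. By Lemma~\ref{SVD},
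\[
\theta\la e,u\ra+\la e,z\ra=\la e,x\ra=g(x)=\theta+g(z).
\]
This forces $\la e,u\ra=1$. Then $u\in F(e)$ and $\theta=0$, a contradiction.

The claim yields $\dist(u;F(e))^2=1-\|\Pi u\|^2\le2(1-\la e,u\ra)$. Write $x=\sum_js_ju_j$ with atoms $u_j$, $s_j>0$ and $\sum_js_j=g(x)$. The distance to a convex cone is sublinear, so the Cauchy--Schwarz inequality gives
\[
\dist(x;F(e))^2\le g(x)\sum_js_j\dist(u_j;F(e))^2\le2g(x)\big(g(x)-\la e,x\ra\big).
\]
With $\delta:=\sigma_p-\sigma_{p+1}$, formula \eqref{Norms} gives $h(y-\delta e)\le1-\delta$. Hence $g(x)-\la y,x\ra\ge\delta(g(x)-\la e,x\ra)$, which proves \eqref{Gr}.

Now let $\sigma_p=1>\sigma_{p+1}$. Then \eqref{Gr} gives $\partial g^*(y)\subset F(e)$. The reverse inclusion holds because $e$ is the midpoint of $y$ and $2e-y$, and both lie in the dual unit ball.
\end{proof}

\begin{Remark}[Nghia's conjecture] For real matrices, let $\gamma$ be the largest singular value of $\bar Y\in\partial\|\bar X\|_*$ that is less than $1$, with $\gamma=0$ if there is none. Proposition~\ref{Growth} gives, for $X\ne0$,
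\[
\|X\|_*-\|\bar X\|_*-\la\bar Y,X-\bar X\ra\ge\frac{1-\gamma}{2\|X\|_*}\dist\big(X;(\partial\|\cdot\|_*)^{-1}(\bar Y)\big)^2 .
\]
This was conjectured in \cite[Remark~4.3]{N24}, where it is proved with $5$ in place of $2$. The constant is optimal: take $\bar Y$ to be an atom and let $X\to\bar Y$ along $\A$. \hfill$\triangle$
\end{Remark}

We can now state the main result.

\begin{Theorem}[Characterization of automatic Lipschitz stability]\label{Main} For a highest weight norm $g$ over $\R$ or $\C$, the following are equivalent:
\begin{itemize}
\item[{\bf(i)}] $g$ has automatic Lipschitz stability.
\item[{\bf(ii)}] For every $\Phi$, the Strong Sufficient Condition \eqref{SSC} implies that $S$ is single-valued and Lipschitz continuous around $(\bar b,\bar\mu)$.
\item[{\bf(iii)}] $g$ satisfies the quadratic growth condition at every point of $\gph\partial g$.
\item[{\bf(iv)}] The curvature of the atoms satisfies $\kk\le1$.
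\item[{\bf(v)}] The polynomial map $\phi$ has degree at most two.
\item[{\bf(vi)}] The cone $\mathcal C$, or its complexification if $\F=\R$, is one of {\rm(a)--(f)} in Theorem~\ref{Ros}.
\end{itemize}
\end{Theorem}
\begin{proof} Lemma~\ref{SVD} gives [(iv)$\Rightarrow$(v)]. Conversely, suppose that $\phi_3=0$ and $\kk>0$. The last tensor in \eqref{Qrel} shows that $n\cdot w\in\Q$ for $w\in W$, so $\kk=1$ by Lemma~\ref{Alg}(ii). Condition (v) is unchanged by complexification. Hence Theorem~\ref{Ros} gives [(v)$\Leftrightarrow$(vi)].

By Theorem~\ref{Fail}, each of (i), (ii) and (iii) implies (iv). Proposition~\ref{Growth} gives [(iv)$\Rightarrow$(iii)], and Lemma~\ref{Known}(i) gives [(ii)$\Rightarrow$(i)].

It remains to prove [(iv)$\Rightarrow$(ii)]. Assume \eqref{SSC}; by Lemma~\ref{Known}(ii) it suffices to verify \eqref{UQG}. If this fails, there are $(x_k,y_k)\to(\ox,\oy)$ in $\gph\partial g$ and $x_k'\to\ox$ with $t_k:=\|x_k'-x_k\|>0$ such that
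\[
\|\Phi(x_k'-x_k)\|=o(t_k),\qquad g(x_k')-\la y_k,x_k'\ra=o(t_k^2).
\]
Pass to a subsequence along which $(x_k'-x_k)/t_k$ converges to a unit vector $d\in\Ker\Phi$, and along which the frames and ordered coefficients of $y_k$ converge. The limit is a decomposition of $\oy$ as in Proposition~\ref{Growth}.

Let $p$ be the number of its coefficients equal to $1$. Let $e_k\to e$ be the sums of the first $p$ atoms, so that $F(e)=\partial g^*(\oy)$. The gaps $\sigma_p-\sigma_{p+1}$ of $y_k$ are bounded away from zero. By \eqref{Gr}, $x_k\in F(e_k)$ and $\dist(x_k';F(e_k))=o(t_k)$.

Hence $d$ is a limit of unit vectors $d_k\in\spn F(e_k)$. By \eqref{Ball}, $g(e_k+d_k)=\la e_k,e_k+d_k\ra$. In the limit $e+d\in F(e)$, so $d\in\spn\partial g^*(\oy)$. This contradicts \eqref{SSC}.
\end{proof}

\begin{Corollary}[Tensor nuclear norms] Let $g$ be the atomic norm of the unit decomposable tensors, with both signs, in
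\[
\XX=\bigotimes_i{\rm Sym}^{d_i}\F^{n_i}\otimes\bigotimes_j{\textstyle\bigwedge^{k_j}}\F^{m_j},\qquad n_i\ge2,\quad0<k_j<m_j .
\]
Define the order of the format by $d:=\sum_id_i+\sum_j\min\{k_j,m_j-k_j\}$. Then $g$ has automatic Lipschitz stability if and only if $d\le2$. For $d\ge3$, the conjugate $g^*$ is not $\mathcal C^2$-cone reducible.
\end{Corollary}
\begin{proof} Take for $G_0$ the image of the product of the special linear groups, and let $e_1,e_2,\dots$ be the standard basis of each factor. The points $x(\xi)$ are the products of the tensors
\[
(e_1+\xi_i)^{\otimes d_i}\qquad\mbox{and}\qquad(e_1+\xi_{j1})\wedge\dots\wedge(e_{k_j}+\xi_{jk_j}),
\]
where $\xi_i\perp e_1$ and $\xi_{jl}\perp e_1,\dots,e_{k_j}$. This polynomial has degree exactly $d$. Its linear part parametrizes $T$, and its higher parts lie in $N$. So Theorem~\ref{Main}(v) holds exactly when $d\le2$. The last claim follows from \cite{CHNS}, where $\mathcal C^2$-cone reducibility of $g^*$ is shown to imply automatic Lipschitz stability.
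\end{proof}

\begin{Remark}[Super-resolution] Automatic Lipschitz stability is invariant under linear isomorphisms of $\XX$. The atoms of ${\rm Sym}^{2f}\R^2$ are linearly equivalent to $\pm(1,\cos t,\sin t,\dots,\cos ft,\sin ft)$. Hence the property fails for the atomic norm of real-amplitude super-resolution at every cutoff frequency $f\ge2$. \hfill$\triangle$
\end{Remark}

\section{Conclusion}

Among highest weight norms, automatic Lipschitz stability, the sufficiency of the Strong Sufficient Condition, and quadratic growth are the same property. It is decided by whether the curvature of the atoms exceeds one. Up to real forms, it holds only for the three matrix formats, the quadric and two exceptional cones.

Two questions remain open here. First, we use homogeneity both to exclude bottlenecks in Lemma~\ref{Reach} and to break ties in Lemma~\ref{Max}. We do not know the right statement for a general smooth variety of atoms. Second, Theorem~\ref{Fail} shows that no H\"older exponent above $\frac12$ can be guaranteed, but it does not identify the worst exponent over all $\Phi$ for a given tensor format.

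\end{document}
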